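# The Exact Order of the Generalization Gap under Arbitrarily Correlated Gaussian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to universal constants, how far the training error of a classifier can lie from its true error when the training points are functions of correlated Gaussian vectors. The result holds for every correlation matrix, sample size and Vapnik–Chervonenkis (VC) dimension, and for every moment of the gap. The matrix may be singular and may have entries of both signs, and no stationarity or mixing is assumed. The answer is an explicit convex program involving three statistics of the matrix: the sum of its entries, the sum of their squares, and its largest eigenvalue. For every matrix, linear classifiers attain the worst case. We also prove a lower bound for arbitrary classification rules, and apply the theory to autoregressive, moving-average, long-memory and dye-swap sampling.

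## Keywords

Correlated data; Gaussian processes; Resubstitution; VC dimension; Linear classifiers; Effective sample size

## 1. Introduction

Most guarantees for a designed classifier presuppose independent and identically distributed (i.i.d.) training data, although neighboring pixels, successive readings and technical replicates are all correlated. This paper asks what a sample with a given correlation matrix is worth when neither the classification rule nor the class-conditional distributions are specified.

For linear discriminant analysis (LDA), the effect of correlation was examined by Basu and Odell [2] and then asymptotically in [3, 4, 5]. Zollanvari, Hua and Dougherty [1] removed all structure from the covariance matrix and found the first two moments of the true error of univariate LDA exactly. In their formulas the training covariance enters only through sums of its entries, so negative correlations can make three points as useful as nine. They note that their framework extends to other rules, and they close by raising the question of error estimators computed from dependent training data.

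We answer that question for resubstitution, in the worst case over all rules of a given VC dimension. The sum of the correlations remains one ingredient. Two more are needed, along with the option of discounting some of the points.

Another line of research extends the theory of Vapnik and Chervonenkis [6] to dependent data. Rates are known under mixing [7] and under Dobrushin-type conditions [9, 10], and convergence without a rate holds for ergodic sequences [8]. These results concern families of dependence structures and do not give the rate for an individual one. For univariate Gaussian samples, the empirical distribution has been studied asymptotically [11, 12, 13] and bounded through summed correlations [14, 15]. The same problem arises for random projections, where the bound of [16] under a second-moment assumption carries a logarithmic factor. To our knowledge, matching bounds for every correlation matrix have not been published even for thresholds on the line.

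Our proofs use Pisier's inequality [17], iterated as in [18], and the selection theorems of [19, 20]. The lower bound borrows a trimming and rounding argument from robust statistics [21, 22] and the second-moment method [23]. The main new steps are a decomposition of an arbitrary correlated sample into conditionally nondegenerate layers, and a chaining argument through convex hulls that avoids logarithmic losses.

## 2. Classification and Error Estimation: Independent Sampling

Let $\Pi_0,\Pi_1$ be class-conditional distributions with known prior probabilities $\alpha_0,\alpha_1$. Let $V^y_1,\dots,V^y_{n_y}$ be the training points from class $y$. The true error of a classifier $\psi$ and its resubstitution estimate are

$$\varepsilon(\psi)=\sum_{y=0}^1\alpha_y\Pi_y(\psi\ne y),\qquad \hat\varepsilon(\psi)=\sum_{y=0}^1\frac{\alpha_y}{n_y}\sum_{i=1}^{n_y}\mathbf 1\{\psi(V_i^y)\ne y\}.$$

Suppose a rule selects its classifier from a family $\mathcal C$ of VC dimension $d$. For LDA with $k$ features, $d=k+1$. Under independent sampling,

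$$E\sup_{\psi\in\mathcal C}|\hat\varepsilon(\psi)-\varepsilon(\psi)|\le C\sum_y\alpha_y\sqrt{d/n_y};\tag{1}$$

see [6, 24, 25].

Throughout, $c$ and $C$ are positive universal constants, and $\lesssim$ and $\asymp$ hide only such constants. Suprema are assumed to be determined by countable subfamilies. As in [1], $S_A$ is the sum of the entries of a matrix $A$. We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, $A[I]$ for a principal submatrix, and $|A|$ and $A\circ A$ for the entrywise absolute value and square. The standard Gaussian measure is $\gamma$, its distribution function on the line is $\Phi$, and $Qf=\int f\,dQ$.

## 3. Performance of Classification Rules in the Latent Gaussian Dependent Sampling (LGDS) Model

**Definition 1**—Let $R$ be an $n\times n$ positive semidefinite matrix with unit diagonal. A *Gaussian array with correlation $R$* consists of centered, jointly Gaussian vectors $X_1,\dots,X_n\in\mathbb R^p$ with $E[X_iX_j^T]=R_{ij}I_p$.

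**Definition 2**—In the *LGDS model*, $V^y_i=T_y(X_i^y)$. Here $X^y$ is a Gaussian array with correlation $R^y$, $T_y$ is any measurable map into the feature space, and $\Pi_y$ is the image of $\gamma$ under $T_y$. The dependence between the two arrays is arbitrary.

**Remark 1**—With $p=1$ and affine $T_y$, this contains the training model of [1] when the points within each class are identically distributed. Corollary 5 removes that restriction. General $T_y$ allow arbitrary class-conditional distributions. The true error always refers to an independent test point.

### 3.1. The uniform deviation and its moments

For $a\in[0,1]^n$, let $R_a$ have entries $\sqrt{a_ia_j}\,R_{ij}$. For $d\ge1$ define

$$\kappa_d(R)=\frac1n\min_{a\in[0,1]^n}\Big\{\sum_{i=1}^n(1-a_i)+\sqrt{d\,a^TRa}+\sqrt d\,\|R_a\|_F+d\,\|R_a\|\Big\}.\tag{2}$$

Write $R_{ij}=\langle u_i,u_j\rangle$ with unit vectors $u_i\in\mathbb R^n$. Then $R_a$ has the same nonzero eigenvalues as $\sum_i a_iu_iu_i^T$, so (2) is a convex program. Also $\kappa_d\le1$, and $\kappa_d\le\kappa_{td}\le t\kappa_d$ for $t\ge1$.

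For a family $\mathcal A$ of subsets of $\mathbb R^p$, put

$$\Delta(\mathcal A)=\sup_{A\in\mathcal A}\Big|\frac1n\sum_{i=1}^n\mathbf 1_A(X_i)-\gamma(A)\Big|.$$

**Theorem 1**—Let $X$ be a Gaussian array with any correlation $R$. Let $d\ge1$ be an integer and let $q\ge1$.

(a) For every $p$ and every family $\mathcal A$ of VC dimension at most $d$,
$$\|\Delta(\mathcal A)\|_{L^q}\le C\,\kappa_{d+q}(R).$$

(b) If $p=d$ and $\mathcal A$ is the family of half-spaces, then
$$\|\Delta(\mathcal A)\|_{L^q}\ge c\,\kappa_{d+q}(R).$$

**Proof:** See the Appendix.

Thus the worst-case expected deviation is of order $\kappa_d(R)$. By Markov's inequality, $P\{\Delta(\mathcal A)>C\kappa_{d+t}(R)\}\le e^{-t}$ for $t\ge1$.

Part (a) follows from a finite-sample, dimension-free counterpart of the reduction principle of Dehling and Taqqu [11]. Say that a class $\mathcal F$ of $[0,1]$-valued functions has *dimension at most $d$* if, for every probability measure $Q$ and every $0<\delta\le1$, it contains an $L^1(Q)$ $\delta$-net of size at most $(2/\delta)^d$. A family of VC dimension $d$ has dimension at most $Cd$ [24]. Put $b(h)=\int x\,h(x)\,d\gamma(x)$.

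**Theorem 2**—Let $\mathcal F$ be a class on $\{1,\dots,n\}\times\mathbb R^p$ of dimension at most $d$, where $d\ge1$, and write $f_i=f(i,\cdot)$. Then

$$\Big\|\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\big\{f_i(X_i)-\gamma f_i-\langle b(f_i),X_i\rangle\big\}\Big|\Big\|_{L^d}\lesssim\sqrt d\,\|R\|_F+d\,\|R\|.\tag{3}$$

**Proof:** See the Appendix.

**Corollary 3**—

(i) For every $R$, $\ \min\{1,\sqrt{d/n}\}\le\kappa_d(R)\le4\sqrt{d\,S_{|R|}}/n$.

(ii) The empirical distribution function $F_n$ of any jointly Gaussian standard normal variables satisfies
$$E\sup_t|F_n(t)-\Phi(t)|\asymp\frac1n\Big(\sum_{i,j}(R_{ij}+R_{ij}^2)\Big)^{1/2}.$$

(iii) Let $R$ and $d$ vary with $n$. Then $\kappa_d(R)\to0$ if and only if there are index sets $I$ with $|I|=n-o(n)$ and $d\,\|R[I]\|=o(n)$.

**Proof:** (i) The lower bound follows from $\|R_a\|_F^2\ge(\sum a_i)^2/n$. For the upper bound, let $a$ be the indicator of the rows of $|R|$ with sum at most $\sqrt{S_{|R|}/d}$. Each term in the braces of (2) is then at most $\sqrt{dS_{|R|}}$.

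(ii) Apply the triangle inequality to $\sum u_i$ and to $\sum u_iu_i^T$, and use $\|R\|\le\|R\|_F$. This shows that for $d=1$ the choice $a=\mathbf 1$ is optimal up to a constant.

(iii) For sufficiency, note that $a^TRa$ and $\|R_a\|_F^2$ are both at most $n\|R_a\|$. For necessity, take $I=\{i:a_i\ge1/2\}$ for a minimizing $a$. ∎

By (i), no correlation pattern improves the order of the worst-case deviation over independent sampling. The gains found in [1] are possible because univariate LDA uses the data only through the sample means.

### 3.2. True error and resubstitution

**Corollary 4**—In the LGDS model, if $\mathcal C$ has VC dimension at most $d$, then

$$\Big\|\sup_{\psi\in\mathcal C}|\hat\varepsilon(\psi)-\varepsilon(\psi)|\Big\|_{L^q}\lesssim\alpha_0\kappa_{d+q}(R^0)+\alpha_1\kappa_{d+q}(R^1).\tag{4}$$

The same bound holds for $\varepsilon(\hat\psi)-\inf_{\mathcal C}\varepsilon$ when $\hat\psi$ minimizes $\hat\varepsilon$ over $\mathcal C$.

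Conversely, let $\alpha_0=\alpha_1$, let both $T_y$ be the identity on $\mathbb R^d$, and let the arrays be independent. Then for all $R^0,R^1$, the linear classifier $\hat\psi$ minimizing $\hat\varepsilon$ satisfies
$$E[\varepsilon(\hat\psi)-\hat\varepsilon(\hat\psi)]\asymp\kappa_d(R^0)+\kappa_d(R^1).$$

**Proof:** Taking preimages under $T_y$ does not increase VC dimension, so Theorem 1(a) gives (4). The excess error of $\hat\psi$ is at most twice the supremum in (4).

In the converse, $\varepsilon\equiv1/2$, and the bias is half the expected largest difference between the two empirical measures on a half-space. By Jensen's inequality, this expectation is at least $E\Delta$ for either array. Now apply Theorem 1(b). ∎

**Corollary 5**—Allow $V_i^y=T_{y,i}(X_i^y)$, and let $\Pi_y$ be the average of the laws of the $V_i^y$. Then the left side of (4) is at most $C\sum_y\alpha_y\sqrt{(d+q)S_{|R^y|}}/n_y$.

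**Proof:** Discard rows as in Corollary 3(i), with $d+q$ in place of $d$. Apply Theorem 2 to the remaining rows, with $f_i=\psi\circ T_{y,i}$. The linear term $\sum_i\langle b(h_i),X_i\rangle$ has variance at most $\sum_{i,j}|R_{ij}|\,\gamma h_i^2$, so fact (K1) of the Appendix bounds its supremum. ∎

### 3.3. A lower bound for arbitrary rules

Take features in $\mathbb R^d$, equal priors, and independent arrays with $R^0=R^1=R$. Define

$$\mathcal M_d(R)=\inf_{\hat\psi}\ \sup_{p,T_0,T_1}\Big\{E\,\varepsilon(\hat\psi)-\inf_{\psi\text{ linear}}\varepsilon(\psi)\Big\}.$$

The rule $\hat\psi$ may use $R$ and may output any classifier.

**Theorem 6**—Let $v(R)=\min\{w^T(R+R\circ R)w:\sum_i w_i=1\}$. Then

$$c\min\{1,\sqrt{d\,v(R)}\}\le\mathcal M_d(R)\le C\kappa_d(R).$$

**Proof:** See the Appendix.

If $R+R\circ R$ has constant row sums, then $v(R)=(S_R+\|R\|_F^2)/n^2$. The two bounds then match whenever $R$ has nonnegative entries or $\|R\|_F\ge\sqrt d\,\|R\|$. In these cases no use of the correlations improves the order attained by minimizing the training error.

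## 4. Applications

### 4.1. First-order autoregressive sampling

**Corollary 7**—If $R_{ij}=\rho^{|i-j|}$ with $|\rho|<1$, then

$$\mathcal M_d(R)\asymp\kappa_d(R)\asymp\min\Big\{1,\sqrt{\frac d{n(1-|\rho|)}}\Big\}.$$

**Proof:** We have $S_{|R|}\le2n/(1-|\rho|)$ and
$$\frac1{v(R)}\le\mathbf 1^T(R\circ R)^{-1}\mathbf 1=\frac{n(1-\rho^2)+2\rho^2}{1+\rho^2}\le2n(1-|\rho|)+2.$$
Apply Corollary 3(i) and Theorem 6. ∎

A negative coefficient makes the sample mean more accurate. For distribution-free classification, it costs as much as a positive coefficient of the same size.

### 4.2. First-order moving-average sampling

**Corollary 8**—For every MA(1) correlation matrix, $\mathcal M_d(R)\asymp\kappa_d(R)\asymp\min\{1,\sqrt{d/n}\}$.

**Proof:** The lag-one correlation has modulus at most $1/2$. Hence $S_{|R|}\le2n$ and $R\circ R\succeq I/2$, so $v(R)\ge1/(2n)$. ∎

## 5. Examples

### Example 1

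Fix $0<\beta<1/2$. Constants in this example may depend on $\beta$. For $R_{ij}=(1+|i-j|)^{-\beta}$, Corollary 3(i) and the bound $a^TRa\ge n^{-\beta}(\sum a_i)^2$ give
$$\kappa_d\asymp\min\{1,\sqrt{dn^{-\beta}}\}.$$

Now multiply $R_{ij}$ by $(-1)^{i-j}$. Then $S_R\le n$ and $\|R\|\le\|R\|_F\lesssim n^{1-\beta}$. The test vector $((-1)^i\sqrt{a_i})_i$ shows that $\|R_a\|\ge n^{-\beta}\sum a_i$. Therefore
$$\kappa_d\asymp\min\{1,dn^{-\beta}\}.$$
This rate is linear in $d$, so no effective sample size depending only on $R$ can be substituted into (1) to obtain it.

### Example 2

Motivated by the microarray experiment in [1], take $m$ independent subjects with an even number of replicates each, $n$ points in all. Let replicates of a subject have correlation $\rho\ge0$. Under dye swapping, half of each subject's replicates have their sign reversed.

By symmetry and convexity, the minimizer in (2) may be taken constant. This gives

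$$\kappa_d\asymp\min\Big\{1,\sqrt{\tfrac dn}+\sqrt{\tfrac{d\rho}m}\Big\}\quad\text{without swapping},$$

$$\kappa_d\asymp\min\Big\{1,\sqrt{\tfrac dn}+\rho\sqrt{\tfrac dm}+\tfrac{d\rho}m\Big\}\quad\text{with swapping}.$$

Swapping can improve the rate, but both designs require $m\gg d\rho$ subjects.

## 6. Conclusion

For every correlation matrix, (2) gives the order of all moments of the worst-case uniform deviation, and hence the order of the worst-case bias of resubstitution. Linear classifiers are always extremal.

The constants have not been optimized, and for $p>1$ the latent coordinates share one correlation matrix. We have determined the minimax excess error only when the bounds of Theorem 6 agree. Its order for general $R$ remains open.

## Appendix. Known Results and Three Lemmas

Suppose $\mathcal F$ has dimension at most $d$. Then the following have dimension at most $Cd$: its subclasses, $\mathcal F\cup\{0\}$, the class $\{|f-g|:f,g\in\mathcal F\}$, and the composition of $\mathcal F$ with a fixed map. By monotone convergence we may assume that $\mathcal F$ is finite and contains $0$.

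We use the following facts. For (K1)–(K3), see [25].

**(K1) Chaining.** Let $Y_h$ be linear in $h$, with $Ee^{tY_h}\le\exp(t^2B^2Qh^2)$ for all $t$, where $Q$ is a probability measure. Then
$$\big\|\sup\{|Y_{f-g}|:f,g\in\mathcal F,\ Q|f-g|\le\delta\}\big\|_{L^d}\lesssim B\sqrt d\,\delta^{1/4}.$$
In particular, $\|\sup_f|Y_f|\|_{L^d}\lesssim B\sqrt d$.

**(K2) Bernstein maxima.** Suppose $N$ variables each satisfy $Ee^{tY}\le e^{t^2B^2}$ for $|t|\le1/B'$. Then $\|\max|Y|\|_{L^d}\lesssim B\sqrt\ell+B'\ell$, where $\ell=d+\log N$. For independent standard Gaussian vectors $g,g'$, the variable $g^TAg'$ qualifies with $B=\|A\|_F$ and $B'=2\|A\|$.

**(K3) Sudakov's inequality.** A set $\mathcal Z\subset\mathbb R^N$ contains a Euclidean $\tau$-net of log-cardinality at most $C\tau^{-2}(E\sup_{z\in\mathcal Z}\langle g,z\rangle)^2$.

**(K4) Pisier's inequality [17].** Let $U$ be a centered Gaussian vector and $U'$ an independent copy. For finitely many smooth Lipschitz functions $\Psi_f$,
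$$\big\|\sup_f|\Psi_f(U)-E\Psi_f(U)|\big\|_{L^d}\le\frac\pi2\big\|\sup_f|\langle\nabla\Psi_f(U),U'\rangle|\big\|_{L^d}.$$

**(K5) Marcus–Spielman–Srivastava [19, Corollary 1.5].** Suppose $A\succeq0$, $\|A\|\le\alpha$, and all $A_{ii}\le\delta$. For each integer $k\ge1$, the indices can be split into $k$ sets $J$ with $\|A[J]\|\le(\sqrt{\alpha/k}+\sqrt\delta)^2$.

**(K6) Bourgain–Tzafriri [20].** If $A\succeq0$ has order $N$ and unit diagonal, then $A[J]\succeq cI$ for some $J$ with $|J|\ge cN/\|A\|$.

Put $V=\|R\|_F$ and $\Lambda=\sqrt d\,V+d\|R\|$. The first lemma splits the sample into layers, each of which keeps some independent noise given the earlier ones.

**Lemma 9**—There is a universal $\sigma\in(0,1)$ such that $\mathbf 1\in\mathbb R^n$ is a finite convex combination $\sum_\pi\lambda_\pi w^\pi$ of nonnegative vectors of the following kind. Each $w=w^\pi$ is supported on disjoint sets $I_0,J_1,\dots,J_s$, and there are numbers $\omega_j$ such that:

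(a) $|I_0|\le2\Lambda$, $w\le5$ on $I_0$, and $w\le5\omega_j$ on $J_j$;

(b) $\sum_j\omega_j^2|J_j|\lesssim V^2$ and $\omega_j\lesssim4^{-j}V/\sqrt d$;

(c) $|J_j|\gtrsim16^jd$ and $\|R[J_j]\|/|J_j|\lesssim4^{-j}/d$;

(d) given $X_{J_1},\dots,X_{J_{j-1}}$, the covariance of $X_{J_j}$ is $\Gamma_j\otimes I_p$ with $\Gamma_j\succeq\sigma^2I$.

**Proof:** Let $L=\lceil\Lambda\rceil$. If $n\le L$, take $I_0=\{1,\dots,n\}$ and $w=\mathbf 1$. Otherwise fix an ordering $\pi$ of the indices. Cut it into consecutive blocks $I_0,\dots,I_s$ with $|I_j|=4^jL$, leaving fewer than $4^{s+1}L$ indices over. For $1\le j\le s$ set
$$\varphi_j^2=\sum_{l=1}^s2^{-|j-l|}\|R[I_l]\|_F^2,\qquad N_j=|I_j|^2/\varphi_j^2 .$$
Then $|I_j|\le\varphi_j^2\le V^2$ and $\sum_j\varphi_j^2\le3V^2$. Also $N_j\ge16^jd$ and $N_{j+1}\ge8N_j$.

We choose $J_j\subset I_j$ inductively, with $cN_j\le|J_j|\le N_j$. The earlier sets contain at most $N_j/7$ indices in all. Let $\Gamma\otimes I_p$ be the covariance of $X_{I_j}$ given the variables in those sets.

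The matrix $R[I_j]-\Gamma$ lies between $0$ and $R[I_j]$ and has rank at most $N_j/7$. Its trace is therefore at most $\varphi_j\sqrt{N_j/7}=|I_j|/\sqrt7$.

Let $\Gamma'$ be $\Gamma$ with its eigenvalues truncated at $\tau=4\varphi_j^2/|I_j|\ge4$. Since $(x-\tau)_+\le x^2/(4\tau)$, truncation lowers the trace by at most $|I_j|/16$. Hence $\operatorname{tr}\Gamma'\ge|I_j|/2$. As $\Gamma'_{ii}\le1$, at least a third of the indices in $I_j$ have $\Gamma'_{ii}\ge1/4$.

On those indices, apply (K5) with $k=\lceil\tau\rceil$ to
$$\Gamma'/\tau+R[I_j]/(\|R\|+\tau).$$
This matrix has norm at most $2$ and diagonal at most $2/\tau$. The largest part $J'$ satisfies
$$|J'|\ge N_j/24,\qquad\|\Gamma'[J']\|\le8,\qquad\|R[J']\|\le8(1+\|R\|/\tau).$$

Next apply (K6) to $\Gamma'[J']$, normalized to have unit diagonal. This gives $J_j\subset J'$ with $|J_j|\ge cN_j$ and $\Gamma[J_j]\succeq\Gamma'[J_j]\succeq\sigma^2I$. If necessary, shrink $J_j$ to size $\lfloor N_j\rfloor$. Then (d) holds. So does (c), because
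$$\|R[J_j]\|/|J_j|\lesssim1/N_j+\|R\|/|I_j|.$$
With $\omega_j=|I_j|/|J_j|\asymp\varphi_j^2/|I_j|$, we also get (b).

Put $\bar w^\pi=\mathbf 1_{I_0}+\sum_j\omega_j\mathbf 1_{J_j}$. Given a probability vector $y$, let $\pi$ list its coordinates in decreasing order. The block after $I_j$, or the leftover indices when $j=s$, has $y$-mass at most $4|I_j|\min_{I_j}y$. Consequently $1\le5\langle y,\bar w^\pi\rangle$.

By the minimax theorem, some convex combination $\bar w=\sum_\pi\lambda_\pi\bar w^\pi$ has all coordinates at least $1/5$. Take $w^\pi_i=\bar w^\pi_i/\bar w_i$. ∎

The next two lemmas handle what remains after the independent noise is averaged out.

**Lemma 10**—Let $H\succeq0$ with $\|H\|=1$. Put $r=\|H\|_F^2$, $m_i=(H^2)_{ii}/r$, and
$$\mathcal W=\{\operatorname{diag}(H^{1/2}\Omega H^{1/2}):\Omega\succeq0,\ \operatorname{tr}\Omega\le1\}.$$
For $0<\delta\le1/2$, let $T=C\delta^{-16}(1+r/d)^2$ with $C$ sufficiently large. There is a set $\mathcal V$ of at most $e^d$ vectors of norm at most $2$ such that each $\nu\in\mathcal W$ has a $v\in\mathcal V$ with

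$$\sum_i\nu_ix_i\le11\delta+T\sum_i(m_i+v_i^2)x_i\quad\text{whenever all }x_i\in[0,1].\tag{5}$$

**Proof:** Put $\tau=\delta^2$, write $m(B)=\sum_{i\in B}m_i$, and let
$$\mathcal Z=\{Hy:\ |y|\le2/\tau,\ m(\operatorname{supp}y)\le1/T,\ |Hy|\le2\}.$$
For a standard Gaussian vector $g$, we have $(Hg)_i=\sqrt{rm_i}\,\xi_i$ with each $\xi_i$ standard normal. Two uses of Cauchy–Schwarz give
$$E\sup_{z\in\mathcal Z}\langle g,z\rangle\le\frac{2\sqrt r}{\tau T^{1/4}}\,E\Big(\sum_i m_i\xi_i^4\Big)^{1/4}\le\frac{2\sqrt r}\tau\Big(\frac3T\Big)^{1/4}.$$
By (K3), $\mathcal Z$ contains a $\tau$-net $\mathcal V$ of size at most $e^d$.

Fix $\nu\in\mathcal W$, with corresponding matrix $\Omega$. Since $\sum\nu_i\le1$, the set $B=\{i:\nu_i>Tm_i\}$ has $m(B)\le1/T$.

For $\theta\sim N(0,\Omega)$, the vector $z=H^{1/2}\theta$ has $z_i\sim N(0,\nu_i)$. By Markov's inequality, some realization satisfies both $|\theta|\le2$ and $\sum_i\nu_i\mathbf 1\{z_i^2<\delta^2\nu_i\}\le2\delta$. For this realization,
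$$\sum_{i\in B}\nu_ix_i\le2\delta+\delta^{-2}\sum_{i\in B}z_i^2x_i.\tag{6}$$

Let $D$ be the coordinate projection onto $B$. Take a singular value decomposition $DH^{1/2}=\sum_k s_ke_ke_k'^T$, and put
$$y=\sum_{s_k>\tau}s_k^{-1}\langle e_k',\theta\rangle e_k.$$
Then $y$ is supported on $B$, $|y|\le2/\tau$, and $H^{1/2}y=\sum_{s_k>\tau}\langle e'_k,\theta\rangle e'_k$. Hence $Hy\in\mathcal Z$ and $|D(z-Hy)|\le2\tau$.

Some $v\in\mathcal V$ therefore has $|D(z-v)|\le3\delta^2$. The right side of (6) is then at most $2\delta+18\delta^2+2\delta^{-2}\sum v_i^2x_i$. Outside $B$ we have $\nu_i\le Tm_i$, and (5) follows. ∎

With $\sigma$ from Lemma 9, put $\tilde h(x)=\int h(x+\sigma z)\,d\gamma(z)$. Bessel's inequality for the Hermite polynomials of degrees one and two gives

$$|b(h)|^2\le\gamma h^2,\qquad|\nabla\tilde h(x)|^2+\|\nabla^2\tilde h(x)\|_F^2\lesssim\int h(x+\sigma z)^2\,d\gamma(z).\tag{7}$$

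**Lemma 11**—Let $U_i\in\mathbb R^p$ be finitely many centered, jointly Gaussian vectors with $E[U_iU_j^T]=K_{ij}I_p$. Let $w_i\ge0$ and $H_{ij}=\sqrt{w_iw_j}K_{ij}$. For $f\in\mathcal F$ put $\Psi_f=\sum_i w_i\{\tilde f_i(U_i)-E\tilde f_i(U_i)\}$. Then

$$\big\|\sup_f|\Psi_f|\big\|_{L^d}\lesssim\Big(d\,\|H\|\sum_i w_i\Big)^{1/2},\tag{8}$$

$$\Big\|\sup_f\Big|\Psi_f-\sum_i w_i\langle E\nabla\tilde f_i(U_i),U_i\rangle\Big|\Big\|_{L^d}\lesssim\sqrt d\,\|H\|_F+d\,\|H\|.\tag{9}$$

**Proof:** For a nonnegative vector $\nu$, define the measure $Q^\nu$ by $Q^\nu h=\sum_i\nu_i\tilde h_i(U_i)$. Given $U$, the Gaussian variable $\sum_i w_i\langle\nabla\tilde h_i(U_i),U_i'\rangle$ has variance $\lesssim\|H\|Q^wh^2$, by (7). Thus (K4) and (K1) give (8).

For (9), rescale so that $\|H\|=1$ and use the notation of Lemma 10. Apply (K4) once, and then again conditionally on $U'$. It remains to bound $\sup_f|\chi_f|$, where
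$$\chi_h=\sum_i w_i\,U_i'^TB_iU_i'',\qquad B_i=\nabla^2\tilde h_i(U_i),$$
and $U',U''$ are independent copies of $U$. Condition on $U$. Then $\chi_h=g^TA_hg'$, with
$$A_h=(H^{1/2}\otimes I_p)\operatorname{diag}(B_i)(H^{1/2}\otimes I_p).$$
By (7),
$$\|A_h\|_F^2=\sum_{i,j}H_{ij}^2\operatorname{tr}(B_iB_j)\le\sum_i(H^2)_{ii}\|B_i\|_F^2\lesssim r\,Q^mh^2.$$
For a unit vector $\theta$, the squared lengths of the blocks of $(H^{1/2}\otimes I_p)\theta$ form an element of $\mathcal W$. Hence
$$\|A_h\|\le\sup_{\nu\in\mathcal W}\sum_i\nu_i\|B_i\|\lesssim\sup_{\nu\in\mathcal W}(Q^\nu h^2)^{1/2}.$$

We claim that for each $k\ge0$ there is $\mathcal N_k\subset\mathcal F$, with $\log|\mathcal N_k|\lesssim dk$, such that every $f\in\mathcal F$ has an approximant $\bar f^k$ in the convex hull of $\mathcal N_k$ satisfying

$$\|A_{f-\bar f^k}\|_F\lesssim2^{-k}\sqrt r,\qquad\|A_{f-\bar f^k}\|\lesssim2^{-k}+\mathbf 1\{2^k<1+r/d\}.\tag{10}$$

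Take $\mathcal N_0=\{0\}$. For $k\ge1$, let $\delta=4^{-k}$. If $2^k<1+r/d$, a $\delta$-net in $L^1(Q^m)$ suffices.

Otherwise $T\le2^{Ck}$. For each $v\in\mathcal V$, take a $(\delta/T)$-net in $L^1(Q^{m+v\circ v})$, a measure of mass at most $5$. Let $\mathcal N_k$ be the union of these nets.

Fix $f$. By (5), each $\nu\in\mathcal W$ has an $f'\in\mathcal N_k$ with $Q^{m+\nu}|f-f'|\lesssim\delta$. This quantity is affine in $\nu$, and $\mathcal W$ is compact and convex. The minimax theorem therefore gives a random $f'\in\mathcal N_k$ with $E\,Q^{m+\nu}|f-f'|\lesssim\delta$ for all $\nu$ simultaneously. Set $\bar f^k=Ef'$. Since $(f-\bar f^k)^2\le E|f-f'|$ pointwise, (10) follows.

By convexity,
$$\max_{f\in\mathcal N_{k+1}}|\chi_f|\le\max_{f\in\mathcal N_k}|\chi_f|+\max_{f\in\mathcal N_{k+1}}|\chi_{f-\bar f^k}|.$$
Also $\max_{f\in\mathcal F}|\chi_{f-\bar f^k}|\to0$, because $\mathcal F$ is finite. Summing over $k$ and using (K2) with (10), we obtain
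$$\big\|\sup_f|\chi_f|\big\|_{L^d}\lesssim\sqrt{dr}+d\log^2(2+r/d)\lesssim\sqrt{dr}+d.\qquad∎$$

### Proof of Theorem 2

Decompose the sum in (3) according to Lemma 9.

*The initial blocks.* For each $\pi$, the bounded terms on $I_0$ contribute at most $5|I_0|$. By (7) and (K1), the linear terms on $I_0$ contribute $\lesssim\sqrt{d\|R\||I_0|}$. Both amounts are $\lesssim\Lambda$.

*Extracting independent noise.* Fix $\pi$ and let
$$Y_j=X_{J_j}-E[X_{J_j}\mid X_{J_1},\dots,X_{J_{j-1}}].$$
Take standard Gaussian arrays $G_j$, independent of $X$ and independent over $(\pi,j)$. With matrices acting on the sample index, set
$$Z_{J_j}=\sigma\Gamma_j^{-1}Y_j+(I-\sigma^2\Gamma_j^{-1})^{1/2}G_j,\qquad U_i=X_i-\sigma Z_i.$$
Then $Z_{J_j}$ is standard Gaussian and uncorrelated with $Y_j-\sigma Z_{J_j}$. It is therefore independent of the $\sigma$-field $\mathcal G_j$ generated by $U_{J_j}$ and by all $X_{J_l},Z_{J_l}$ with $l<j$. These $\sigma$-fields increase with $j$.

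Each $U_i$ is $N(0,(1-\sigma^2)I_p)$, so $E\tilde h(U_i)=\gamma h$ and $E\nabla\tilde h(U_i)=b(h)$. The $i$th summand of (3) equals

$$\{\tilde f_i(U_i)-\gamma f_i-\langle b(f_i),U_i\rangle\}-\sigma\langle b(f_i),Z_i\rangle+\{f_i(X_i)-\tilde f_i(U_i)\}.\tag{11}$$

*The first term of (11).* Apply (9) once, to all pairs $(\pi,i)$ with $i$ in a layer of $\pi$, using the weights $\lambda_\pi w_i^\pi$. The weighted covariance matrices of $U$, $X$ and $Z$ satisfy $H\preceq2H_X+2H_Z$.

The nonzero spectrum of $H_X$ is that of $\sum_{\pi,i}\lambda_\pi w_i^\pi u_iu_i^T\preceq\sum_i u_iu_i^T$. Hence both norms of $H_X$ are at most those of $R$.

For fixed $\pi$, the $Z_i$ are independent. The same Gram representation, the triangle inequality and Lemma 9(b) give $\|H_Z\|_F\lesssim V$ and $\|H_Z\|\lesssim V/\sqrt d$. The first term thus contributes $\lesssim\Lambda$.

For the other two terms it suffices to treat each $\pi$ separately.

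*The second term.* By (7), (K1) and Lemma 9(b), it contributes $\lesssim\sqrt d\,V$.

*The third term.* This is $\sum_jD_j(f)$, where
$$D_j(h)=\sum_{i\in J_j}w_i\{h_i(X_i)-\tilde h_i(U_i)\}.$$
Let $P_jh$, $Q_jh$ and $\hat Q_jh$ be the averages over $i\in J_j$ of $\gamma h_i$, $\tilde h_i(U_i)$ and $h_i(X_i)$, respectively. Put
$$\eta_j=\sup_{f,g}\big|(Q_j-P_j)|f-g|\big|,\qquad\zeta_j=\sup_{f,g}\big|(\hat Q_j-Q_j)|f-g|\big|.$$

The covariance of $U_{J_j}$ is $(R[J_j]-\sigma^2I)\otimes I_p$. So (8) and Lemma 9(c) give $\|\eta_j\|_{L^d}\lesssim2^{-j}$. Given $\mathcal G_j$, the $X_i$ with $i\in J_j$ are independent. Symmetrization and (K1) therefore give $\|\zeta_j\|_{L^d}\lesssim\sqrt{d/|J_j|}\lesssim4^{-j}$.

The deterministic measure
$$P=\sum_j(\omega_j^2|J_j|/V^2+j^{-2})P_j$$
has bounded mass. Choose approximants $f^{(k)}\in\mathcal F$, taking at most $e^{Cdk}$ values as $f$ varies, with $f^{(0)}=0$ and $P|f-f^{(k)}|\lesssim4^{-k}$.

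Let $k_j$ be the largest $k\in\{0,\dots,j\}$ with $4^{-k}\ge\eta_j$. It is $\mathcal G_j$-measurable, and $4^{-k_j}\le4\eta_j+4^{-j}$. We have

$$\sum_jD_j(f)=\sum_{k\ge1}\sum_j\mathbf 1\{k_j\ge k\}D_j(f^{(k)}-f^{(k-1)})+\sum_jD_j(f-f^{(k_j)}).\tag{12}$$

Fix $k$ and $h=f^{(k)}-f^{(k-1)}$. For $|t|\le1/(10\omega_j)$,
$$E[e^{tD_j(h)}\mid\mathcal G_j]\le\exp\big(25t^2\omega_j^2|J_j|\,Q_j|h|\big).$$
On $\{k_j\ge k\}$ we have $j\ge k$ and $Q_j|h|\le P_j|h|+4^{-k}$. Since $D_j(h)$ is $\mathcal G_{j+1}$-measurable, successive conditioning shows that the inner sum in (12) satisfies (K2) with $B\lesssim2^{-k}V$ and $B'\lesssim4^{-k}V/\sqrt d$. The double sum thus contributes
$$\lesssim\sqrt d\,V\sum_k(2^{-k}\sqrt k+4^{-k}k)\lesssim\sqrt d\,V.$$

For the last sum in (12), note that
$$\hat Q_j|f-f^{(k_j)}|\le\delta_j:=Cj^24^{-k_j}+\eta_j+\zeta_j,\qquad\|\delta_j\|_{L^d}\lesssim j^22^{-j}.$$
Symmetrize conditionally on $\mathcal G_j$, and apply (K1) to the resulting Rademacher sum with $Q=\hat Q_j$. This yields
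$$\big\|\sup_f|D_j(f-f^{(k_j)})|\big\|_{L^d}\lesssim\omega_j\sqrt{d|J_j|}\;\|\delta_j\|_{L^d}^{1/4}\lesssim\sqrt d\,V(j^22^{-j})^{1/4}.$$
These bounds are summable over $j$, which proves (3). ∎

### Proof of Theorem 1(a)

The indicators of $\mathcal A$ have dimension at most $d'=C(d+q)\ge q$. When $f_i=f$ for all $i$, the linear term in (3) is $\langle b(f),\sum X_i\rangle$. By (7) and (K1), its supremum has $L^{d'}$ norm $\lesssim\sqrt{d'S_R}$. Together with Theorem 2, this gives the required bound for $a=\mathbf 1$.

For rational $a_i=k_i/k$, apply that bound to the array in which $X_i$ is repeated $k_i$ times. Its correlation matrix has entry sum $k^2a^TRa$, Frobenius norm $k\|R_a\|_F$ and operator norm $k\|R_a\|$. Divide by $k$, and use
$$\Big|\sum_i(1-a_i)(f(X_i)-\gamma f)\Big|\le\sum_i(1-a_i).$$
Continuity in $a$ completes the proof. ∎

### Proof of Theorem 1(b)

Write $X_i=Gu_i$, where $G$ is a standard Gaussian $d\times n$ matrix. Let $\mathcal E=\{\pm d^{-1/2}\}^d$ and
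$$D=E\max_{e\in\mathcal E}\sup_t\Big|\sum_i\big(\mathbf 1\{\langle e,X_i\rangle\le t\}-\Phi(t)\big)\Big|.$$
We first prove that $D\gtrsim n\kappa_d(R)$. Let $h$ be either $\Phi$ or $h_0(x)=\exp(-x^2/2)$. Integration by parts gives

$$E\max_{e\in\mathcal E}\Big|\sum_i\{h(\langle e,X_i\rangle)-\gamma h\}\Big|\le2D.\tag{13}$$

*The operator norm.* For a unit vector $\theta$, put $t_i=\langle u_i,\theta\rangle$, $e=\operatorname{sign}(G\theta)/\sqrt d$ and $\xi=\langle e,G\theta\rangle$. Then $E\xi=\sqrt{2d/\pi}$, $\operatorname{Var}\xi\le1$, and $P\{\xi^2\ge\max(4,d/4)\}\ge c$.

Given $G\theta$, the variable $\langle e,X_i\rangle$ is $N(\xi t_i,1-t_i^2)$. On the event just mentioned, the conditional mean of $h_0(\langle e,X_i\rangle)$ is
$$(2-t_i^2)^{-1/2}\exp\Big(-\frac{\xi^2t_i^2}{2(2-t_i^2)}\Big)\le2^{-1/2}\exp(-dt_i^2/32).$$
Since $\gamma h_0=2^{-1/2}$, (13) gives $\sum_i\min\{1,d\langle u_i,\theta\rangle^2\}\lesssim D$. For arbitrary $\theta$, the same sum is $\lesssim D(1+|\theta|^2)$.

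Average over $\theta\sim N(0,\Omega)$, where $\Omega\succeq0$ has trace one. This gives
$$\sum_i\min\{1,d\,u_i^T\Omega u_i\}\lesssim D.$$
The left side is the minimum over $a\in[0,1]^n$ of $\sum_i(1-a_i)+d\sum_i a_iu_i^T\Omega u_i$. By the minimax theorem, there is a single $a$ such that $M=\sum_i a_iu_iu_i^T$ satisfies

$$\sum_i(1-a_i)+d\|M\|\lesssim D.\tag{14}$$

Fix this $a$ and put $Y_e(h)=\sum_i a_i\{h(\langle e,X_i\rangle)-\gamma h\}$. By (13) and (14), $E\max_e|Y_e(h)|\lesssim D$.

*The sum of the entries.* Take $\theta$ in the direction of $\sum a_iu_i$, a vector of length $\sqrt{a^TRa}$, and define $e,\xi,t_i$ as before. The conditional mean of $\Phi(\langle e,X_i\rangle)$ is
$$\Phi\Big(\frac{\xi t_i}{\sqrt{2-t_i^2}}\Big)=\frac12+\frac{\xi t_i}{\sqrt{4\pi}}+O\big((\xi+\xi^2)t_i^2\big).$$
Sum with weights $a_i$ and take expectations. Since $\sum a_it_i^2\le\|M\|$, we get
$$\sqrt{d\,a^TRa}\lesssim D+d\|M\|\lesssim D.$$

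*The Frobenius norm.* We show that $\sqrt d\,\|M\|_F\lesssim D$. By (14), we may assume $\|M\|_F>\sqrt d\,\|M\|$. Put $B=\sqrt d\,M/(4\|M\|_F)$, so that $\|B\|\le1/4$ and $\|B\|_F^2=d/16$.

Let $\mathbb P_e$ be the centered Gaussian law for $G$ with covariance $I+ee^T\otimes B$. Let $L_e$ be its density with respect to the standard law. Gaussian integration gives
$$E[L_eL_{e'}]=\det(I-\langle e,e'\rangle^2B^2)^{-1/2}\le\exp(d\langle e,e'\rangle^2/16).$$
For independent uniform $e,e'\in\mathcal E$, the variable $\sqrt d\langle e,e'\rangle$ is a normalized Rademacher sum. Hence the average $\bar L$ of the $L_e$ satisfies $E\bar L^2\le(7/8)^{-1/2}<2$.

Under $\mathbb P_e$, the variable $\langle e,X_i\rangle$ is centered with variance $1+u_i^TBu_i$. The mean of $-Y_e(h_0)$ is therefore
$$\sum_ia_i\{2^{-1/2}-(2+u_i^TBu_i)^{-1/2}\}\gtrsim\operatorname{tr}(BM)=\tfrac14\sqrt d\,\|M\|_F.$$
Since $h_0$ is even and bounded by $1$, the Hermite expansion bounds each covariance by the corresponding squared correlation. The variance of $Y_e(h_0)$ is thus at most
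$$\sum_{i,j}a_ia_j(u_i^T(I+B)u_j)^2\le2\|M\|_F^2.$$

By Cantelli's inequality, the event $\{\max_e|Y_e(h_0)|\ge c\sqrt d\,\|M\|_F\}$ has probability at least a universal $c'>0$ under every $\mathbb P_e$. By Cauchy–Schwarz with $\bar L$, it has probability at least $c'^2/2$ under the standard law. Hence $\sqrt d\,\|M\|_F\lesssim D$.

The three estimates give $D\gtrsim n\kappa_d(R)$, and so $\|\Delta\|_{L^q}\gtrsim\kappa_d(R)$.

*Higher moments.* Apply the inequality just proved in dimension $k=\lfloor q\rfloor$. The maximum defining $D$ is then over $2^k$ variables. Each is distributed as $n\Delta_1$, where $\Delta_1$ is the deviation over half-lines in one coordinate. Hence
$$\kappa_k(R)\lesssim D/n\le2\|\Delta_1\|_{L^k}\le2\|\Delta\|_{L^q}.$$
Finally, $\kappa_{d+q}\lesssim\max\{\kappa_d,\kappa_k\}$. ∎

### Proof of Theorem 6

The upper bound follows from Corollary 4. For the lower bound, assume $v=v(R)>0$. Take $p=d(L+1)$ and write $x=(x^0,\dots,x^L)$ with $x^l\in\mathbb R^d$. For $\mu\in\mathbb R^d$, let
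$$T_y(x)=(-1)^y\mu+\frac1{\sqrt2}\Big(x^0+\frac1{\sqrt{2L}}\sum_{l=1}^L(x^l\circ x^l-\mathbf 1)\Big).$$

In each coordinate, the array of quadratic terms is a fixed linear image of a centered, normalized Wishart matrix of order $n$. That matrix has a density for $L\ge n$, so it converges in total variation to its Gaussian limit [26].

As $L\to\infty$, the noise array therefore converges in total variation to a Gaussian array with correlation $K=(R+R\circ R)/2$. The noise does not depend on $\mu$, and errors are bounded. It thus suffices to prove the bound in the limiting Gaussian model.

In that model, the generalized least-squares estimate of $\mu$ from both classes is sufficient and has law $N(\mu,(v/4)I_d)$. Give $\mu$ the prior $N(0,\tau^2I_d)$, with $\tau^2=\min\{v/4,1/d\}$. The posterior mean $\hat\mu$ is then distributed as $\theta\mu$ for some $0<\theta\le2^{-1/2}$.

Given the data, a new point from class $y$ has law $N((-1)^y\hat\mu,s^2I_d)$ with $s\ge1$. Every rule therefore has average error at least
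$$E\Phi(-|\hat\mu|)\ge E\Phi(-|\mu|/\sqrt2),$$
whereas the best linear classifier has error $\Phi(-|\mu|)$.

We have $\tau\sqrt d\le1$, and $|\mu|/(\tau\sqrt d)$ lies in $[1/2,2]$ with probability at least $c$. The average excess error is therefore at least $c\tau\sqrt d\asymp\min\{1,\sqrt{dv}\}$. ∎
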